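# A sharp normal–Poisson stop-loss bound and distributionally robust reinsurance of large portfolios with expectile

Claude

*Autonomous unpublished manuscript*

**Keywords:** Expectile; distributional robustness; independent risks; infinite divisibility; stop-loss premium; change-loss contract

## Abstract

We study robust reinsurance of a portfolio of independent non-negative losses whose means and variances are known. We determine, at every retention, the largest stop-loss premium of an infinitely divisible loss with no negative jumps and given mean and variance. The worst case is normal when the retention is at least $0.3076\ldots$ standard deviations below the mean, and a scaled and shifted Poisson distribution otherwise. The bound holds for every compound Poisson loss with non-negative claims of finite variance. It also holds, up to an explicit error, for sums of independent non-negative losses. We then consider reinsurance of $n$ independent, identically distributed losses under an expectile of level above $1/2$ and the expected value premium principle. As $n\to\infty$, an explicit change-loss contract minimizes the worst-case risk margin among all contracts, except possibly in one band of parameters. In that band its limiting margin is within $0.6\%$ of the optimum.

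## 1. Introduction

Optimal reinsurance goes back to Borch (1960) and Arrow (1963), who took the loss distribution as known. If only the mean and variance are known, the basic tool is the sharp stop-loss bound of Scarf (1958) and Bowers (1969). Reinsurance under this information has been studied by Hu *et al.* (2015), Liu and Mao (2022) and Cai *et al.* (2024). For the expectile, Cai and Weng (2016) treated a known distribution. Xie *et al.* (2023) treated a known mean and variance, and reduced the worst case for a stop-loss contract to three-point distributions.

These papers model the insurer's loss as a single arbitrary random variable. In the individual and collective risk models, it is a sum of many independent non-negative claims, which rules out a worst case with two or three atoms. The extremal problem for such sums is not convex. Following Schmitter's question on ruin probabilities (Brockett *et al.* 1991), Kaas (1991) and Kaas *et al.* (1992) maximized compound Poisson stop-loss premiums numerically. Hürlimann (1996) gave analytical bounds that also use the range of the claims.

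Two lines of work are closest to ours. Li and Prokhorov (2024) consider independent *real-valued* losses. They maximize the stop-loss premium over two-point distributions and state that this is the maximum over all distributions. At retentions above the mean, the limit of their formula is the Poisson expression below, and we do not claim that part of the bound as new. At retentions a multiple of the standard deviation below the mean, their extremal losses have an atom of order $-\sqrt n$, so they are not admissible as claims.

For *non-negative* losses, Pinelis (2016) proved binomial, Poisson and normal comparison inequalities for the left tail; see also Bentkus (2004). These inequalities cover functions such as $(d-x)_+^2$. They do not cover $(d-x)_+$, which is the function that determines the stop-loss premium.

In this paper, we find the sharp large-portfolio bound for non-negative losses at every retention. The extremal distribution switches from normal to Poisson at a single retention, and no other infinitely divisible distribution without negative jumps is extremal. In particular, the normal approximation never underestimates a compound Poisson stop-loss premium when the retention is at least $0.31$ standard deviations below the mean. Retentions below the mean are the ones that matter here: at expectile level $0.9$, the retention of our contract is below the mean for every safety loading up to $116\%$.

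The proof starts from the classical tangent-parabola condition, which fixes the mass and the conditional mean of certain intervals next to the retention. The main new step is to transport this information along all Esscher transforms of the extremal distribution. This reduces the problem to an explicit integral inequality. Its proof uses a short table of numerical constants, for which we give formulas.

Section 2 formulates the problem, and Section 3 states the results. Section 4 contains the proofs, Section 5 gives numerical examples, and Section 6 concludes.

## 2. Expectile and problem formulation

### 2.1. Expectile

Fix $\alpha\in(1/2,1)$ and put
$$\beta=\frac{2\alpha-1}{1-\alpha},\qquad \ell(y)=y+\beta y_+ .$$

**Definition 1** (Newey and Powell 1987). *The $\alpha$-expectile $e_\alpha(X)$ of an integrable loss $X$ is the unique solution $e$ of $\mathbb E[\ell(X-e)]=0$.*

The expectile commutes with shifts and positive scalings. We use two further properties:
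$$e_\alpha(X)\le t+\big(\mathbb E[\ell(X-t)]\big)_+\quad\text{for every }t\in\mathbb R, \tag{2.1}$$
$$e_\alpha(X)\ge \frac{\mathbb E[(1+\beta\mathbf 1_A)X]}{1+\beta\,\mathbb P(A)}\quad\text{for every event }A. \tag{2.2}$$
The first holds because $\ell$ has slope at least one. The second follows from $(1+\beta\mathbf 1_A)y\le\ell(y)$ and is part of the dual representation in Bellini *et al.* (2014).

### 2.2. Distributionally robust reinsurance of a portfolio

For $\mu,\sigma>0$, let $\mathcal S(\mu,\sigma)$ be the set of distributions on $[0,\infty)$ with mean $\mu$ and variance $\sigma^2$. Let $X_1,\dots,X_n$ be independent with a common unknown distribution $F\in\mathcal S(\mu,\sigma)$, and let $S_n=X_1+\dots+X_n$.

A contract is any measurable payment $I=I(X_1,\dots,X_n)$ with $0\le I\le S_n$. This includes both per-risk and aggregate covers. Given a safety loading $\theta>0$, we study
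$$V_n=\inf_I\ \sup_{F\in\mathcal S(\mu,\sigma)}\Big\{e^F_\alpha(S_n-I)+(1+\theta)\mathbb E^F[I]\Big\}. \tag{2.3}$$
We call $V_n-n\mu$ the *risk margin*. The problem of Xie *et al.* (2023) is the case $n=1$ with $I$ restricted to stop-loss contracts.

Let $\mathcal D$ be the class of infinitely divisible random variables with mean zero, variance one and no negative jumps. By the Lévy–Khintchine formula (Sato 1999), their distributions correspond one-to-one to the probability measures $\nu$ on $[0,\infty)$ through
$$\log\mathbb E[e^{i\xi Y}]=\int\frac{e^{i\xi x}-1-i\xi x}{x^2}\,\nu(dx), \tag{2.4}$$
where the integrand is $-\xi^2/2$ at $x=0$. We call $\nu$ the *Kolmogorov measure* of $Y$. The Gaussian part of $Y$ has variance $\nu(\{0\})$, and the jumps have intensity $x^{-2}\nu(dx)$.

The class $\mathcal D$ contains every standardized compound Poisson loss with non-negative claims of finite variance. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

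## 3. Main results

### 3.1. The worst-case distribution

For $t\in\mathbb R$, let $\lambda(t)>0$ be the unique solution of
$$t=\frac{1/2-\lambda}{\sqrt\lambda}. \tag{3.1}$$
The function $\lambda(t)$ is decreasing. Define
$$H_N(t)=\varphi(t)+t\Phi(t),\qquad H_P(t)=\frac{e^{-\lambda(t)}}{2\sqrt{\lambda(t)}},\qquad \Psi(t)=\max\{H_N(t),H_P(t)\}-t .$$
Here $H_N(t)=\mathbb E[(t-Y)_+]$ for a standard normal $Y$. Likewise, $H_P(t)=\mathbb E[(t-Y)_+]$ for the standardized Poisson variable $Y=(N-\lambda)/\sqrt\lambda$, where $N$ has mean $\lambda=\lambda(t)$.

The quantity $\sqrt\lambda\,(H_P-H_N)$ is about $1.0\times10^{-6}$ at $\lambda=0.7699$ and about $-5.9\times10^{-6}$ at $\lambda=0.7700$. Let $\lambda_0$ be a zero between these values, and let $t_0$ correspond to it in (3.1). Then
$$t_0\approx-0.3076,\qquad q_1:=\Phi(t_0)\approx0.3792,\qquad q_2:=e^{-\lambda_0}\approx0.4631 .$$

**Theorem 1.** *For every $t\in\mathbb R$,*
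$$\max_{Y\in\mathcal D}\mathbb E[(Y-t)_+]=\Psi(t).$$
*For $t<t_0$, the only worst-case distribution is the standard normal. For $t>t_0$, it is the standardized Poisson distribution with parameter $\lambda(t)$. For $t=t_0$, these two are the only worst-case distributions.*

**Corollary 1.** *Let $S$ be compound Poisson with non-negative claims, mean $M$ and variance $s^2\in(0,\infty)$. Then, for every retention $d$,*
$$\mathbb E[(S-d)_+]\le s\,\Psi\Big(\frac{d-M}{s}\Big).$$
*In particular, the normal approximation is an upper bound whenever $d\le M+t_0s$.*

Both extremal distributions are standardized compound Poisson distributions or limits of them. Hence $\Psi$ cannot be lowered at any point in Corollary 1, and $t_0$ cannot be increased.

The next result covers the individual risk model. Its first part does not require identical distributions.

**Theorem 2.**

(i) *Let $S$ be a finite sum of independent non-negative losses, each with mean at most $m$. If $S$ has mean $M$ and variance $s^2\in(0,\infty)$, then, for every $d$,*
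$$\mathbb E[(S-d)_+]\le s\,\Psi\Big(\frac{d-M}{s}\Big)+\sqrt{sm}+m .$$

(ii) *For all $\mu,\sigma>0$ and $t\in\mathbb R$,*
$$\lim_{n\to\infty}\ \sup_{F\in\mathcal S(\mu,\sigma)}\frac{\mathbb E^F[(S_n-n\mu-t\sigma\sqrt n)_+]}{\sigma\sqrt n}=\Psi(t).$$

### 3.2. The robust contract

The function $(1-2\lambda)e^\lambda$ decreases from $1$ to $0$ on $[0,1/2]$. Let $\lambda_\alpha$ be the point where it equals $(2\alpha-1)/\alpha$, and put
$$q=\min\Big\{\frac{\alpha\theta}{(2\alpha-1)(1+\theta)},\ e^{-\lambda_\alpha}\Big\}. \tag{3.2}$$
Define a standardized retention and a ceded share by
$$t^*=\begin{cases}\Phi^{-1}(q),& q\le q_1,\\[2pt] t_0,& q_1<q<q_2,\\[2pt] \dfrac{1/2-\log(1/q)}{\sqrt{\log(1/q)}},& q\ge q_2,\end{cases}\qquad\quad \zeta=\frac{\beta\Psi(t^*)-t^*}{(1+\beta)\Psi(t^*)} .$$
For an aggregate loss $S$ with mean $M$ and variance $s^2$, consider the contract
$$I^*=\zeta\,(S-M-t^*s)_+ . \tag{3.3}$$
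This is a change-loss contract, the type raised in Remark 3 of Xie *et al.* (2023). Finally, put
$$\kappa(q)=\max\Big\{\varphi(\Phi^{-1}(q)),\ q\sqrt{\log(1/q)}\Big\},$$
$$\underline u=\frac{\beta\,\kappa(q)}{1+\beta(1-q)},\qquad \overline u=t^*+(1+\theta)\zeta\Psi(t^*).$$

**Theorem 3.** *Let $\alpha\in(1/2,1)$ and $\theta>0$. Then $0\le\zeta\le1$, and the following hold.*

(i) *For every $S$ as in Theorem 2(i),*
$$e_\alpha(S-I^*)+(1+\theta)\mathbb E[I^*]\le M+s\,\overline u+(1+\theta+\beta)(\sqrt{sm}+m).$$
*For $S$ as in Corollary 1, the same bound holds without the last term.*

(ii) *If $q\notin(q_1,q_2)$, then $\overline u=\underline u$ and*
$$V_n=n\mu+\underline u\,\sigma\sqrt n+o(\sqrt n).$$
*Thus $I^*$ attains the optimal risk margin in (2.3) to leading order.*

(iii) *If $q\in(q_1,q_2)$, then all limit points of $(V_n-n\mu)/(\sigma\sqrt n)$ lie in $[\underline u,\overline u]$, and $\overline u<1.006\,\underline u$.*

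**Remark 1.** For $q\le q_1$, the limiting margin is $\underline u=\theta\varphi(\Phi^{-1}(q))/q$. The proof shows that this is also the optimal margin of an insurer who knows that the aggregate loss is normal. In this range, ignorance of the claim distribution therefore costs nothing at order $\sqrt n$. For $\alpha=0.9$, the range includes every $\theta\le0.5$. At the other end, if $q=e^{-\lambda_\alpha}$, then $\zeta=0$ and no reinsurance is bought.

## 4. Proofs of the main results in Section 3

Since $\mathbb E[(Y-t)_+]=\mathbb E[(t-Y)_+]-t$ for $Y\in\mathcal D$, we maximize $\mathbb E[(t-Y)_+]$.

The maximum is attained. Indeed, the measures on $[0,\infty)$ of mass at most one form a vaguely compact set, and the integrand in (2.4) is continuous and vanishes at infinity. Vague convergence thus gives weak convergence with bounded second moments, so $\mathbb E[(t-Y)_+]$ is jointly continuous in $(t,\nu)$. If a maximizing measure has mass below one, we add an independent centered normal variable. By Jensen's inequality, this does not decrease the objective.

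**Lemma 1.** *Let $Y$ maximize $\mathbb E[(t-Y)_+]$ over $\mathcal D$, and let $\nu$ be its Kolmogorov measure. Put*
$$W=t-Y,\qquad p=\mathbb P(W\ge0),\qquad \rho=-\mathbb E[Y\mathbf 1_{\{W\ge0\}}],$$
*so that $\mathbb E[W_+]=\rho+tp$. Then $\rho>0$ and $\mathbb P(W=0)=0$. Moreover, every $x>0$ in the support of $\nu$ satisfies*
$$\mathbb P(0\le W<x)=\rho x,\qquad \mathbb E[W\mid 0\le W<x]=\frac x2, \tag{4.1}$$
$$x\le \frac p\rho\le t+\sqrt{t^2+2}. \tag{4.2}$$

*Proof.* We have $p>0$ because $\mathbb E[W_+]\ge H_N(t)>0$. We have $p<1$ because $Y$ has a Gaussian part or positive jumps, and is therefore unbounded above. Hence $\rho=\operatorname{Cov}(Y,\mathbf 1_{\{Y>t\}})>0$.

For $x\ge0$, define the convex functions
$$h(x)=\mathbb E[(W-x)_+],\qquad D(x)=h(x)-h(0)+px=\mathbb E[(x-W)\mathbf 1_{\{0\le W<x\}}].$$

We first add jumps. Fix $x>0$, and let $N$ be Poisson with mean $\varepsilon/x^2$ and independent of $Y$. Then $Y_\varepsilon=\sqrt{1-\varepsilon}\,Y+xN-\varepsilon/x$ belongs to $\mathcal D$. Keeping only the events $\{N=0,W\ge0\}$ and $\{N=1\}$ gives
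$$\begin{aligned}\mathbb E[(t-Y_\varepsilon)_+]&\ge\Big(1-\frac{\varepsilon}{x^2}\Big)\Big(h(0)-\frac{\varepsilon\rho}2+\frac{\varepsilon p}x\Big)+\frac{\varepsilon}{x^2}h(x)+o(\varepsilon)\\&=h(0)+\varepsilon\Big(\frac{D(x)}{x^2}-\frac\rho2\Big)+o(\varepsilon).\end{aligned}$$
By maximality,
$$D(x)\le\rho x^2/2\qquad\text{for all }x>0. \tag{4.3}$$
Since $D(x)\ge x\,\mathbb P(W=0)$, letting $x\downarrow0$ shows that $\mathbb P(W=0)=0$.

We next remove jumps. Let $B\subset(0,\infty)$ be compact. Write $Y=\tilde Y+L$, where $L$ is compound Poisson with intensity $\varepsilon x^{-2}\mathbf 1_B(x)\nu(dx)$ and is independent of $\tilde Y$. The function $\tilde h(x)=\mathbb E[(t-\tilde Y-x)_+]$ satisfies $|\tilde h-h|\le\mathbb E[L]=O(\varepsilon)$. Therefore
$$h(0)=\mathbb E[\tilde h(L)]=\tilde h(0)+\varepsilon\int_B\frac{h(x)-h(0)}{x^2}\,\nu(dx)+O(\varepsilon^2).$$
The variable $Y'_\varepsilon=(1-\varepsilon\nu(B))^{-1/2}(\tilde Y+\mathbb E[L])$ belongs to $\mathcal D$. Also $\mathbb P(\tilde Y\ne Y)\to0$ and $\mathbb E|\tilde Y-Y|\to0$. Keeping only the event $\{\tilde Y\le t\}$ gives
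$$\begin{aligned}\mathbb E[(t-Y'_\varepsilon)_+]&\ge\tilde h(0)+\frac{\varepsilon\nu(B)\rho}2-p\,\mathbb E[L]+o(\varepsilon)\\&=h(0)+\varepsilon\int_B\Big(\frac\rho2-\frac{D(x)}{x^2}\Big)\nu(dx)+o(\varepsilon).\end{aligned}$$
By maximality and continuity, equality holds in (4.3) at every support point $x>0$.

At such a point the convex function $D$ is touched from above by a parabola. It is therefore differentiable there, with $D'(x)=\rho x$. Since $D'(x)=\mathbb P(0\le W<x)$ and $D(x)=\rho x^2/2$, we obtain (4.1) and $x\le p/\rho$.

Finally, put $y=p/\rho$. By (4.3),
$$0\le h(y)\le h(0)-py+\rho y^2/2=\rho\,(1+ty-y^2/2),$$
which gives the second inequality in (4.2). $\square$

For a compactly supported probability measure $\nu$ on $[0,\infty)$, write
$$\psi_x(\tau)=\frac{e^{\tau x}-1-\tau x}{x^2}=\tau^2\int_0^1(1-u)e^{u\tau x}\,du,$$
$$\psi_\nu(\tau)=\int\psi_x(\tau)\,\nu(dx),\qquad C_\nu(\tau)=\log\int e^{\tau x}\nu(dx).$$
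All derivatives of even order of $x\mapsto\psi_x(\tau)$ are non-negative.

**Lemma 2.** *In the setting of Lemma 1, let $g(\tau)=\exp\{t\tau-\psi_\nu(\tau)+C_\nu(\tau/2)\}$. Then*
$$p\ge\rho\int_0^\infty g(\tau)\,d\tau,\qquad 1-p\ge\rho\int_{-\infty}^0g(\tau)\,d\tau. \tag{4.4}$$

*Proof.* We use the standard covariance identity
$$\operatorname{Cov}(Y,\mathbf 1_{\{Y>t\}})=\nu(\{0\})f(t)+\int_{(0,\infty)}\frac{\mathbb P(t-x<Y\le t)}{x}\,\nu(dx). \tag{4.5}$$
If $\nu(\{0\})>0$, then $f$ is the continuous density of $Y$. Otherwise the first term is absent.

To verify (4.5), split $Y$ into its Gaussian and jump parts. Gaussian integration by parts gives the first term. By the Mecke formula (Last and Penrose 2017, Theorem 4.1), the covariance of $\mathbf 1_{\{Y>t\}}$ with the sum of the jumps exceeding $\delta$ is
$$\int_{(\delta,\infty)}x\,\{\mathbb P(Y+x>t)-\mathbb P(Y>t)\}\,x^{-2}\nu(dx).$$
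Let $\delta\downarrow0$, using $L^2$ convergence of the centered sums and monotone convergence of the integrals. This argument applies to any mean and any finite Kolmogorov measure.

By (4.1), identity (4.5) reads $\rho=\nu(\{0\})f(t)+(1-\nu(\{0\}))\rho$. Thus $f(t)=\rho$ whenever $\nu(\{0\})>0$.

By (4.2), the Esscher transform $d\mathbb P_\tau=e^{\tau Y-\psi_\nu(\tau)}d\mathbb P$ exists for every real $\tau$. Under $\mathbb P_\tau$, the centered variable is infinitely divisible with Kolmogorov measure $e^{\tau x}\nu(dx)$. For a support point $x>0$, Jensen's inequality and (4.1) give
$$\mathbb P_\tau(t-x<Y\le t)=e^{t\tau-\psi_\nu(\tau)}\,\mathbb E[e^{-\tau W}\mathbf 1_{\{0\le W<x\}}]\ge e^{t\tau-\psi_\nu(\tau)}\rho x\,e^{-\tau x/2}.$$
If $\nu(\{0\})>0$, the density of $Y$ at $t$ under $\mathbb P_\tau$ is $\rho e^{t\tau-\psi_\nu(\tau)}$. Applying (4.5) under $\mathbb P_\tau$, we get
$$\frac d{d\tau}\mathbb P_\tau(Y>t)=\operatorname{Cov}_\tau(Y,\mathbf 1_{\{Y>t\}})\ge\rho\,g(\tau).$$
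The probability $\mathbb P_\tau(Y>t)$ lies in $[0,1]$ and equals $1-p$ at $\tau=0$. Integrating over each half-line proves (4.4). $\square$

**Lemma 3.** *Let $\nu$ be a probability measure on $[0,1]$ with mean $j$, variance $v$ and third central moment $c$. Then, for every $\tau\in\mathbb R$,*
$$C_\nu(\tau)\ge j\tau+\frac{v\tau^2}2+\frac{c\tau^3}6-\frac{v\tau^4}{48}.$$

*Proof.* The case $v=0$ is immediate. Otherwise, $V=C_\nu''$ is the variance of the exponentially tilted measure, so $0<V\le1/4$. The third and fourth central moments of that measure are $V'$ and $V''+3V^2$.

Apply the Cauchy–Schwarz inequality to the covariance of a centered variable and its square. This gives $(V')^2\le V(V''+2V^2)$, that is, $(\log V)''\ge-2V\ge-1/2$. Hence
$$V(\tau)\ge v\exp\Big(\frac{c\tau}v-\frac{\tau^2}4\Big)\ge v+c\tau-\frac{v\tau^2}4 .$$
Integrating twice completes the proof. $\square$

The next lemma treats the retention $t_0$, where the two extremal distributions tie.

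**Lemma 4.** *Let $\lambda=\lambda_0$ and $w(\tau)=\frac12e^{-\lambda}+(\lambda-\frac12)\mathbf 1_{\{\tau>0\}}$. For every probability measure $\nu$ on $[0,1]$,*
$$J(\nu):=\int_{\mathbb R}w(\tau)\exp\Big\{\Big(\frac12-\lambda\Big)\tau-\lambda\psi_\nu(\tau)+C_\nu\Big(\frac\tau2\Big)\Big\}\,d\tau\ge1 .$$
*Equality holds only for $\nu=\delta_0$ and $\nu=\delta_1$.*

*Proof.* Write $J_r=J(\delta_r)$. Direct integration gives
$$J_0=\frac{H_P(t_0)-t_0\Phi(t_0)}{\varphi(t_0)}=1,\qquad J_1=\frac{1/2}\lambda+\frac{\lambda-1/2}\lambda=1 .$$

*Step 1: comparison with a point mass.* Fix $r\in[0,1]$. Let $T$ have density proportional to the integrand of $J(\delta_r)$, and put $Q(x)=\lambda\mathbb E[\psi_x(T)]$. Jensen's inequality gives
$$\log J(\nu)\ge\log J_r+\mathbb E\big[C_\nu(T/2)-rT/2\big]-\int\big(Q(x)-Q(r)\big)\,\nu(dx). \tag{4.6}$$

Since $Q^{(4)}\ge0$, the divided difference
$$\frac{Q(x)-Q(r)-Q'(r)(x-r)}{(x-r)^2},$$
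interpreted as $Q''(r)/2$ at $x=r$, is convex in $x$. Let $K_0$ and $K_1$ be its values at $0$ and $1$. On $[0,1]$ it is at most $K(x):=(1-x)K_0+xK_1$. Put
$$b=\frac{\mathbb E[T]}2-Q'(r),\qquad a_2=\frac{\mathbb E[T^2]}8-\frac{\mathbb E[T^4]}{768},\qquad a_3=\frac{\mathbb E[T^3]}{48}.$$

Let $j,v,c$ be as in Lemma 3. Apply that lemma in (4.6), and expand the cubic $(x-r)^2K(x)$ about $j$. We obtain
$$\begin{aligned}\log J(\nu)\ge{}&\log J_r+b(j-r)-(j-r)^2K(j)\\&+v\,\{a_2-K(j)-2(K_1-K_0)(j-r)\}+c\,(a_3-K_1+K_0).\end{aligned} \tag{4.7}$$

*Step 2: the constants.* We use $r=0$, $1/3$ and $1$. All the constants are determined by $J_r$ and $\mathcal M(x)=\mathbb E[e^{xT}]$, because
$$Q(x)=\lambda\,\frac{\mathcal M(x)-1-x\mathcal M'(0)}{x^2}.$$
For $r>0$, put $\Lambda=\lambda/r^2$ and $a=\Lambda+\frac12+(\frac12-\lambda+x)/r$. The substitution $y=\Lambda e^{r\tau}$ gives
$$J_r\mathcal M(x)=\frac{e^\Lambda}{r\Lambda^a}\Big\{\frac{e^{-\lambda}}2\Gamma(a)+\Big(\lambda-\frac12\Big)\Gamma(a,\Lambda)\Big\},$$
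where $\Gamma(a,\Lambda)$ is the upper incomplete gamma function. For $r=0$,
$$\mathcal M(x)=\frac{H_N(t_0)-t_0\Phi(t_0+x/\sqrt\lambda)}{\varphi(t_0+x/\sqrt\lambda)} .$$
Evaluating these expressions gives Table 1.

**Table 1.** *The constants in (4.7). The two zeros are exact. Every other entry has absolute error below $2\times10^{-4}$.*

| $r$ | $\log J_r$ | $b$ | $a_2$ | $a_3$ | $K_0$ | $K_1$ |
|---|---|---|---|---|---|---|
| $0$ | $0$ | $0.0584$ | $0.1556$ | $-0.0095$ | $0.1675$ | $0.1775$ |
| $1/3$ | $0.0135$ | $0.0211$ | $0.1637$ | $-0.0248$ | $0.1826$ | $0.1658$ |
| $1$ | $0$ | $-0.0550$ | $0.1572$ | $-0.0474$ | $0.1447$ | $0.1176$ |

In each row, $a_3-K_1+K_0<0$. Since $\nu$ is supported on $[0,1]$, we have $c\le(1-j)v$ and $0\le v\le j(1-j)$. Thus (4.7) implies
$$\log J(\nu)\ge\log J_r+b(j-r)-(j-r)^2K(j)+v\,\eta(j), \tag{4.8}$$
where
$$\eta(j)=a_2-K_1+a_3(1-j)-2(K_1-K_0)(j-r).$$

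*Step 3: three cases.* The estimates below allow for the errors in Table 1.

(a) If $0<j\le1/6$, take $r=0$. Then $b\ge0.058$, $K(j)\le0.17$ and $\eta(j)\ge-0.034$. Hence
$$\log J(\nu)\ge j\,(0.024-0.136j)>0 .$$

(b) If $1/6\le j\le5/8$, take $r=1/3$. Then $K(j)\le0.18$ and $\eta(j)\ge-(0.04-0.06j)$, where $0.04-0.06j>0$. Hence
$$\log J(\nu)\ge0.0132+0.0211\Big(j-\frac13\Big)-0.18\Big(j-\frac13\Big)^2-(0.04-0.06j)\,j(1-j).$$
The right-hand side has second derivative $-0.16-0.36j<0$. It exceeds $0.0005$ at $j=1/6$ and $0.003$ at $j=5/8$, so it is positive on the whole interval.

(c) If $5/8\le j<1$, take $r=1$. Then $b\le-0.0548$, $K(j)\le0.128$ and $\eta(j)\ge0$. Hence
$$\log J(\nu)\ge(1-j)\{0.0548-0.128(1-j)\}>0 .$$

The remaining values $j=0$ and $j=1$ correspond to $\delta_0$ and $\delta_1$. $\square$

*Proof of Theorem 1.* Both $H_N(t)$ and $H_P(t)$ are attained in $\mathcal D$. It therefore suffices to prove the upper bound $H_P(t)$ for $t\ge t_0$ and the upper bound $H_N(t)$ for $t\le t_0$, together with the cases of equality.

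(i) *The case $t=t_0$.* Let $Y$ be a maximizer, and put $H=H_N(t_0)=H_P(t_0)$. By (3.1), $t_0+\sqrt{t_0^2+2}=1/\sqrt{\lambda_0}$. So (4.2) shows that the image $\tilde\nu$ of $\nu$ under $x\mapsto\sqrt{\lambda_0}\,x$ is supported on $[0,1]$. Rescaling $\tau$ by $\sqrt{\lambda_0}$ gives
$$J(\tilde\nu)=(H-t_0)\int_0^\infty g(\tau)\,d\tau+H\int_{-\infty}^0g(\tau)\,d\tau .$$
By Lemmas 2 and 4,
$$\rho\le\rho J(\tilde\nu)\le(H-t_0)p+H(1-p)=H-t_0p .$$
Thus $\mathbb E[(t_0-Y)_+]=\rho+t_0p\le H$. Equality forces $\tilde\nu\in\{\delta_0,\delta_1\}$, which gives the two stated distributions.

(ii) *The case $t>t_0$.* Here $\lambda=\lambda(t)<\lambda_0$. Given $Y\in\mathcal D$, let $Z=\lambda+\sqrt\lambda\,Y$, and let $N$ be an independent Poisson variable with mean $\lambda_0-\lambda$. Then $Z+N$ has mean and variance $\lambda_0$, and its standardization belongs to $\mathcal D$. By (i),
$$\tfrac12e^{-\lambda_0}\ge\mathbb E[(\tfrac12-Z-N)_+]\ge e^{\lambda-\lambda_0}\,\mathbb E[(\tfrac12-Z)_+]=e^{\lambda-\lambda_0}\sqrt\lambda\;\mathbb E[(t-Y)_+].$$
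This is the bound $H_P(t)$. If equality holds, the standardization of $Z+N$ is extremal in (i). It has jumps, so $Z+N$ is Poisson. The Kolmogorov measure of $Z-\lambda$ is then concentrated at $1$, and $Z$ is Poisson with mean $\lambda$.

(iii) *The case $t<t_0$.* Define
$$R(t)=\frac{\Phi(t)}{\varphi(t)}=\int_0^\infty e^{t\tau-\tau^2/2}d\tau,\qquad G(\tau)=1+\frac{3\tau}2+\frac{\tau^2}2-e^\tau .$$
The function $R$ is increasing, and $R(t_0)\approx0.9965<1$. Also,
$$\int_0^\infty e^{-0.3\tau-\tau^2/2}G(\tau)\,d\tau=1.35+1.095R(-0.3)-R(0.7)>0.019,$$
since $R(-0.3)>1.0018$ and $R(0.7)<2.4277$.

On $(0,\infty)$, the ratio $G(\tau)/\tau$ decreases from $1/2$ to $-\infty$. So $G$ changes sign once, from positive to negative. Multiplying the integrand by a positive decreasing function therefore keeps the integral positive, and
$$\int_0^\infty e^{t\tau-\tau^2/2}G(\tau)\,d\tau>0\qquad\text{for all }t\le t_0 . \tag{4.9}$$

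Consider $\Delta(t,Y)=\mathbb E[(t-Y)_+]-H_N(t)$ on $(-\infty,t_0]\times\mathcal D$. Its supremum is non-negative. We claim that $Y$ is normal whenever $(t,Y)$ attains the supremum and $t<t_0$.

For such a pair, Lemmas 1 and 2 apply. Since $Y$ has no atom at $t$, differentiation in $t$ gives $p=\Phi(t)$. Then $\Delta(t,Y)\ge0$ gives $\rho\ge\varphi(t)$. Hence $p/\rho\le R(t)<1$, and $\nu$ is supported on $[0,1]$ by (4.2).

Let $j$ be the mean of $\nu$. By convexity, $\psi_\nu\le(1-j)\psi_0+j\psi_1$ and $C_\nu(\tau/2)\ge j\tau/2$. Therefore
$$g(\tau)\ge e^{t\tau-\tau^2/2}e^{jG(\tau)}\ge e^{t\tau-\tau^2/2}\big(1+jG(\tau)\big).$$
Lemma 2 now gives
$$R(t)\ge\frac p\rho\ge R(t)+j\int_0^\infty e^{t\tau-\tau^2/2}G(\tau)\,d\tau .$$
By (4.9), $j=0$, which proves the claim.

Suppose that $\sup\Delta>0$. We have $\Delta(t_0,\cdot)\le0$ by (i). We also have $\Delta(t,Y)\le1/(4|t|)$, because $(t-y)_+\le y^2/(4|t|)$ for $t<0$. By the compactness argument at the start of this section, the supremum is attained at some $t<t_0$. The claim then gives $\sup\Delta=0$, a contradiction. Hence $\sup\Delta=0$, and the claim identifies the case of equality. $\square$

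Corollary 1 follows by applying Theorem 1 to $(S-M)/s$.

*Proof of Theorem 2.* (i) Let the losses $X_i$ have means $\mu_i$ and variances $\sigma_i^2$, and let $k=\sqrt{sm}$. Split $X_i=U_i+V_i$, where $V_i=X_i\mathbf 1_{\{X_i>\mu_i+k\}}$. Let $L_i$ be compound Poisson with Poisson parameter one and claims distributed as $V_i$. Take the $L_i$ independent of each other and of the $X_i$.

We first use the classical comparison of the individual and collective models (Bühlmann *et al.* 1977). If $f$ is convex, then $f-f(0)$ is superadditive on $[0,\infty)$. Since $U_iV_i=0$, for Lipschitz convex $f$ we have
$$\mathbb E[f(U_i+L_i)]\ge\mathbb E[f(U_i)]+\mathbb E[f(V_i)]-f(0)=\mathbb E[f(X_i)].$$
Replacing the $X_i$ by $U_i+L_i$, one at a time, thus preserves the mean and does not decrease the stop-loss premium.

Let $\tilde s^2$ be the variance of the new sum. We have
$$\sigma_i^2\le\operatorname{Var}(U_i+L_i)\le\sigma_i^2+2\mu_i\mathbb E[V_i],\qquad \mathbb E[V_i]\le\sigma_i^2\Big(\frac1k+\frac m{k^2}\Big).$$
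Since $\sqrt{1+2a+2a^2}\le1+a+a^2/2$ for $a=m/k$, it follows that
$$0\le\tilde s-s\le\sqrt{sm}+m/2 .$$

Next we use the mean central limit theorem of Goldstein (2010). For independent centered $\xi_i$ with total variance $\gamma>0$, it bounds the Wasserstein-1 distance between $\sum\xi_i$ and $N(0,\gamma)$ by $\gamma^{-1}\sum\mathbb E|\xi_i|^3$. As $0\le U_i\le m+k$, the sum $\sum U_i$ is within distance $m+k$ of a possibly degenerate normal variable with the same mean and variance. Because $y_+=(y+|y|)/2$, substituting this normal variable changes the premium by at most $(m+k)/2$.

The resulting loss is $M+\tilde sY$ with $Y\in\mathcal D$. By Theorem 1 and $\mathbb E[Y_+]\le1/2$,
$$\mathbb E[(S-d)_+]\le s\,\Psi\Big(\frac{d-M}s\Big)+\frac{\tilde s-s}2+\frac{m+k}2 .$$
The last two terms add up to at most $\sqrt{sm}+m$.

(ii) Part (i) gives the upper bound, with an error of order $n^{1/4}$ before normalization. For the lower bound, let $Y_n=(S_n-n\mu)/(\sigma\sqrt n)$. For fixed $F$, the variable $Y_n$ converges in distribution to a standard normal variable. Alternatively, fix $\lambda>0$ and take
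$$X_i=\mu+\sigma\frac{B_i-\lambda/n}{\sqrt{(\lambda/n)(1-\lambda/n)}}, \tag{4.10}$$
where the $B_i$ are independent Bernoulli variables with mean $\lambda/n$. For large $n$ these losses are non-negative, and $Y_n$ converges to a standardized Poisson variable with parameter $\lambda$. Since $\mathbb E[Y_n^2]=1$, both limits also hold in Wasserstein-1 distance. Taking $\lambda=\lambda(t)$ completes the proof. $\square$

*Proof of Theorem 3.* Write $\Psi^*=\Psi(t^*)$.

*The parameters.* By Theorem 1, $\Psi$ is decreasing and positive, and $\Psi(t)\ge-t$. For $t\ge t_0$, the equation $\beta\Psi(t)=t$ is equivalent to $\lambda(t)=\lambda_\alpha$. Since $t^*$ is non-decreasing in $q$ and $q\le e^{-\lambda_\alpha}$, we have $t^*\le\beta\Psi^*$, with equality when $q=e^{-\lambda_\alpha}$. Hence $0\le\zeta\le1$.

By (3.2),
$$1+\theta\ge\frac{1+\beta}{1+\beta(1-q)}, \tag{4.11}$$
and either equality holds or $\zeta=0$. In both cases,
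$$\overline u=\frac{\beta\{\Psi^*+(1-q)t^*\}}{1+\beta(1-q)}\ge0 . \tag{4.12}$$

*The upper bound.* Put $Y=(S-M)/s$ and $\pi=\mathbb E[(Y-t^*)_+]$. Then $\pi\le\Psi^*+\varepsilon$. Here $\varepsilon=(\sqrt{sm}+m)/s$ in the setting of Theorem 2(i), and $\varepsilon=0$ in the setting of Corollary 1.

The standardized retained loss $Z=Y-\zeta(Y-t^*)_+$ satisfies
$$\mathbb E[\ell(Z-t^*)]=(1+\beta)(1-\zeta)\pi-(\pi+t^*)=\frac{t^*}{\Psi^*}(\pi-\Psi^*).$$
By (2.1),
$$e_\alpha(Z)+(1+\theta)\zeta\pi\le\overline u+\max\Big\{(1+\theta)\zeta(\pi-\Psi^*),\ \frac{\overline u}{\Psi^*}(\pi-\Psi^*)\Big\}.$$
Both coefficients of $\pi-\Psi^*$ lie in $[0,1+\theta+\beta]$, which proves (i). In (2.3), the contract $I^*$ is admissible once $n\mu+t^*\sigma\sqrt n\ge0$. Thus
$$\limsup_{n\to\infty}\frac{V_n-n\mu}{\sigma\sqrt n}\le\overline u .$$

*The lower bound.* Fix $F$ and any contract $I$. Enlarging the probability space if necessary, choose an event $A$ of probability $1-q$ on which $S_n$ takes its largest values. By (2.2), (4.11) and $I\ge0$,
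$$e^F_\alpha(S_n-I)+(1+\theta)\mathbb E^F[I]\ge n\mu+\frac{\beta\sigma\sqrt n}{1+\beta(1-q)}\,\mathbb E^F[Y_n\mathbf 1_A].$$
The last expectation is the integral of the quantile function of $Y_n$ over $(q,1)$, and it does not depend on $I$. For fixed $F$, it tends to $\varphi(\Phi^{-1}(q))$. For (4.10) with $\lambda=\log(1/q)$, it tends to $q\sqrt{\log(1/q)}$. Therefore
$$\liminf_{n\to\infty}\frac{V_n-n\mu}{\sigma\sqrt n}\ge\underline u .$$

*Comparison of the bounds.* By Theorem 1, $\Psi^*+(1-q)t^*$ equals $\varphi(\Phi^{-1}(q))$ for $q\le q_1$, and equals $q\sqrt{\log(1/q)}$ for $q\ge q_2$. In these cases (4.12) gives $\overline u\le\underline u$, and (ii) follows.

For $q_1<q<q_2$, the same expression is $H_N(t_0)-t_0q$. This line is tangent to the concave function $\varphi(\Phi^{-1}(q))$ at $q_1$, and to the concave function $q\sqrt{\log(1/q)}$ at $q_2$. At $q=0.42$, the line and the two functions take the values $0.39306$, $0.39089$ and $0.39119$, to five decimals.

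The gap between a concave function and its tangent grows away from the point of contact. Hence the line exceeds $\kappa(q)$ by less than $0.0022$ throughout $[q_1,q_2]$. On this interval $\kappa(q)\ge\varphi(t_0)>0.38$, which proves (iii). $\square$

## 5. Numerical examples

### 5.1. Stop-loss premiums

Table 2 compares the two branches of $\Psi$ with the Scarf–Bowers bound $(\sqrt{1+t^2}-t)/2$. The column $t=-0.2$ shows that the normal approximation can still underestimate the premium slightly below the mean.

**Table 2.** *Standardized stop-loss premiums. The sharp bound $\Psi(t)$ is in bold.*

| $t$ | $-1$ | $-0.5$ | $-0.2$ | $0$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|
| Normal | **1.083** | **0.698** | 0.507 | 0.399 | 0.198 | 0.083 |
| Poisson | 1.057 | 0.684 | **0.517** | **0.429** | **0.279** | **0.195** |
| Scarf–Bowers | 1.207 | 0.809 | 0.610 | 0.500 | 0.309 | 0.207 |

### 5.2. Comparison with the single-loss model

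Table 3 gives the contract (3.3) and the limiting risk margin for $\alpha=0.9$, in units of the aggregate standard deviation. The last column is the margin for a single loss with mean $15$ and standard deviation $5$, calculated from Table 1 of Xie *et al.* (2023). At $\theta=0.2$, the portfolio margin is about $31\%$ lower. Only the row $\theta=0.6$ lies in the band $(q_1,q_2)$.

**Table 3.** *Robust contracts and risk margins for $\alpha=0.9$.*

| $\theta$ | $q$ | $t^*$ | $\zeta$ | Portfolio margin | Single-loss margin |
|---|---|---|---|---|---|
| 0.1 | 0.102 | $-1.269$ | 0.996 | 0.174 | 0.296 |
| 0.2 | 0.188 | $-0.887$ | 0.988 | 0.287 | 0.416 |
| 0.4 | 0.321 | $-0.464$ | 0.965 | 0.446 | 0.582 |
| 0.6 | 0.422 | $-0.308$ | 0.949 | between 0.557 and 0.560 | 0.702 |
| 0.8 | 0.500 | $-0.232$ | 0.937 | 0.666 | 0.800 |

## 6. Concluding remarks

For infinitely divisible losses with no negative jumps and given mean and variance, the worst-case stop-loss premium is now explicit at every retention. The same function governs large portfolios of independent, identically distributed non-negative losses. At low retentions, the worst case spreads the variance over many small claims. At higher retentions, it concentrates the variance in rare claims of a single size.

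Two questions remain open. First, the optimality statements for (2.3) are asymptotic, and we have not found the exact worst-case claim distribution for a fixed portfolio size or Poisson parameter. Second, for $q\in(q_1,q_2)$, we have determined the optimal risk margin only to within $0.6\%$.
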